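\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\K}{\mathbf K}
\newcommand{\Sol}{\mathbf S}
\newcommand{\Sf}{\mathbf S_f}

\title{A short convergence proof for inertial proximal splitting
in bilevel equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the inertial proximal splitting algorithm of Balhag,
Mazgouri, Riahi and Th\'era (arXiv:2502.20999), which seeks an equilibrium of a
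monotone bifunction $g$ among the equilibria of a monotone bifunction $f$. Their
paper states a strong and a weak convergence theorem. We give a short,
self-contained proof of the strong convergence theorem, under weaker hypotheses.
It consists of one energy estimate and one subsequence argument, and needs no
preliminary bound on the iterates. The weak convergence theorem is false as
stated, as a rotation of the plane shows. Under its hypotheses we prove that the
averaged iterates converge weakly to a solution, and that the iterates themselves
do so when $g$ is $3$-monotone, which includes hierarchical minimization.
\end{abstract}

\noindent\textbf{AMS classification.} 90C33; 49J40; 47H05; 65K15.

\section{Introduction}

Fix a real Hilbert space $\HH$, a nonempty closed convex set $\K\subseteq\HH$,
and two bifunctions $f,g:\K\times\K\to\R$. Write $\Sf$ for the set of points
$u\in\K$ satisfying
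\begin{equation}\tag{$\mathbf{EP}$}
f(u,y)\ge0,\quad\forall y\in\K.
\end{equation}
The bilevel equilibrium problem asks for a point $u\in\Sf$ with
\begin{equation}\tag{$\mathbf{BEP}$}
g(u,y)\ge0,\quad\forall y\in\Sf.
\end{equation}
Its solutions form a set $\Sol$, taken to be nonempty as in \cite{BMRT}.

Moudafi \cite{Mou} approached $\mathbf{(BEP)}$ through the resolvents of
$f+\beta_ng$. Chbani and Riahi \cite{CR} placed the parameter on $f$ instead, and
also considered the split iteration
\[
x_{n+1}=J^{\beta_nf}_{\lambda_n}\circ J^g_{\lambda_n}(x_n),
\]
whose counterparts for monotone operators are due to Passty \cite{Pas} and to
Attouch, Czarnecki and Peypouquet \cite{ACP}. Balhag, Mazgouri, Riahi and Th\'era
\cite{BMRT} added the extrapolation step of Alvarez and Attouch \cite{AA}, and
obtained the method studied here.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm (IPSA)} \cite{BMRT}
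\smallskip\hrule\smallskip
\noindent\textbf{Initialization:} The data are $x_0,x_1\in\K$ and numbers
$\lambda_n>0$, $\beta_n>0$, $\alpha_n\in[0,1]$.
\smallskip\hrule\smallskip
\noindent\textbf{Iterative step:} For $n\ge1$, put
$y_n=x_n+\alpha_n(x_n-x_{n-1})$, and let $z_{n+1},x_{n+1}\in\K$ solve
\begin{equation}\label{algo}
\left\{\begin{aligned}
\lambda_ng(z_{n+1},y)+\langle z_{n+1}-y_n,\,y-z_{n+1}\rangle&\ge0,
\quad\forall y\in\K,\\
\lambda_n\beta_nf(x_{n+1},y)+\langle x_{n+1}-z_{n+1},\,y-x_{n+1}\rangle&\ge0,
\quad\forall y\in\K.
\end{aligned}\right.
\end{equation}
\hrule\medskip

The two main statements of \cite{BMRT} both suppose that $\{\alpha_n\}$ is
nondecreasing and that
\[
\sup_n\alpha_n<\frac{\sqrt3-1}{4}\approx0.183,\qquad
\sum_n\lambda_n=+\infty,\qquad\liminf_{n\to+\infty}\lambda_n\beta_n>0.
\]
\begin{itemize}
\item[(WC)] \cite[Theorem 3.3]{BMRT}: if $\sum_n\lambda_n^2<+\infty$ and a
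geometric condition on $f$ holds, then $\{x_n\}$ converges weakly to a point of
$\Sol$.
\item[(SC)] \cite[Theorem 3.4]{BMRT}: if $g$ is strongly monotone,
$\lambda_n\to0$ and $\beta_n\to+\infty$, then $\{x_n\}$ converges strongly to the
unique solution. No geometric condition is imposed.
\end{itemize}

The only earlier proof of (SC) that we know is the one in \cite{BMRT}. It shows
first that the iterates are bounded and then that they converge, and each stage
is divided into two cases by means of Maing\'e's lemma \cite{Mai}. Neighbouring
results do not cover (SC). Bo\c{t} and Csetnek \cite{BC} treat an inertial
forward-backward-forward scheme, with square-summable steps and a geometric
condition. Mazgouri, Riahi and Th\'era \cite{MRT} take $y_n$ between $x_{n-1}$ and
$x_n$, so that their inertial term has the opposite sign.

Our proof of (SC) has neither the two stages nor the cases. We use an energy
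$E_n\ge\frac12\|x_n-u\|^2$ and show directly that, for every $\varepsilon>0$,
\[
E_{n+1}\le\max\{\varepsilon,\ E_n-\rho\varepsilon\lambda_n\}
\quad\text{for all large }n,
\]
where $\rho$ is the modulus of strong monotonicity. The point is that, along the
indices where this fails, the energy estimate itself makes the iterates bounded
and asymptotically feasible. Energies of this shape come from \cite{AA} and also
appear in \cite{BC,BMRT}; we choose the coefficient of $\|x_n-x_{n-1}\|^2$ so that
$E_n$ controls the error. Examining only the indices at which a sequence fails to
decrease is the idea behind \cite{Mai} and its variants \cite{SY,HY}.

Section~\ref{s:back} collects definitions and assumptions.
Section~\ref{s:main} opens with the energy estimate, Lemma~\ref{energy}.
Statement (WC) cannot be proved, because it is false, and
Subsection~\ref{s:weak} gives a corrected version. Subsection~\ref{s:strong}
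proves (SC) in full, for the larger range $\alpha_n\le\frac15$ and without the
subdifferentiability and qualification assumptions of \cite{BMRT}. \emph{That
subsection can be read immediately after Lemma~\ref{energy}.} The counterexample
to (WC) is in Section~\ref{s:ex}. The Appendix serves only
Subsection~\ref{s:weak}.

\section{Notations and background}\label{s:back}

\begin{definition}
Let $C\subseteq\HH$ be nonempty, closed and convex. We call $F:C\times C\to\R$
\begin{itemize}
\item[(i)] \emph{monotone} if $F(x,y)+F(y,x)\le0$, and \emph{$\rho$-strongly
monotone}, where $\rho>0$, if $F(x,y)+F(y,x)\le-\rho\|x-y\|^2$;
\item[(ii)] \emph{$3$-monotone} if $F(x,y)+F(y,z)+F(z,x)\le0$;
\item[(iii)] \emph{upper hemicontinuous} if
$\limsup_{t\searrow0}F(tz+(1-t)x,y)\le F(x,y)$;
\item[(iv)] an \emph{equilibrium bifunction} if $F(x,\cdot)$ is convex, lower
semicontinuous and zero at $x$.
\end{itemize}
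Each condition is required for all $x,y,z\in C$.
\end{definition}

\begin{lemma}[Minty's lemma, \cite{BO}]\label{minty}
Let $F$ be a monotone, upper hemicontinuous equilibrium bifunction on $C$, and let
$w\in C$. Then $F(w,\cdot)\ge0$ on $C$ if and only if $F(\cdot,w)\le0$ on $C$.
\end{lemma}

\begin{proof}
Monotonicity gives the direct implication. For the converse, let $y\in C$,
$0<t<1$ and $w_t=ty+(1-t)w$. Then
$0=F(w_t,w_t)\le tF(w_t,y)+(1-t)F(w_t,w)\le tF(w_t,y)$. Divide by $t$ and let
$t\searrow0$.
\end{proof}

When $f$ and $g$ are such bifunctions, the lemma shows that $\Sf$ is closed and
convex. Moreover, each line of \eqref{algo} has exactly one solution \cite{BO,CH};
this defines the resolvents $J^g_{\lambda_n}$ and $J^{\beta_nf}_{\lambda_n}$.

\subsection{Preliminaries from convex analysis}

A convex lower semicontinuous function $\K\to\R$ is weakly lower semicontinuous
and has a continuous affine minorant. The proof of (SC) uses nothing else from
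convex analysis. To discuss (WC) we also need the support function, the normal
cone at $u\in\Sf$, and the Fitzpatrick transform:
\begin{gather*}
\sigma_{\Sf}(p)=\sup_{y\in\Sf}\langle p,y\rangle,\qquad
N_{\Sf}(u)=\{p\in\HH:\sigma_{\Sf}(p)=\langle p,u\rangle\},\\
\mathcal F_f(u,p)=\sup_{y\in\K}\{\langle p,y\rangle+f(y,u)\}.
\end{gather*}

\subsection{Assumptions}

Conditions (A1) and (A2) are in force from now on. Condition (A3) is assumed only
in Subsection~\ref{s:weak}.
\begin{itemize}
\item[(A1)] $f$ and $g$ are monotone, upper hemicontinuous equilibrium bifunctions
on $\K$, and $\Sol\ne\emptyset$.
\item[(A2)] $\{\alpha_n\}\subseteq[0,\frac15]$ is nondecreasing,
$\sum_n\lambda_n=+\infty$, and $\liminf_n\lambda_n\beta_n>0$.
\item[(A3)] $\sum_n\lambda_n^2<+\infty$, and for each $u\in\Sol$ there is
$p\in N_{\Sf}(u)$ such that $g(u,y)\ge\langle p,u-y\rangle$ for all $y\in\K$ and
\begin{equation}\label{fitz}
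\sum_n\gamma_n<+\infty,\quad\text{where}\quad
\gamma_n=\lambda_n\beta_n\Big[\mathcal F_f\Big(u,\frac{2p}{\beta_n}\Big)
-\sigma_{\Sf}\Big(\frac{2p}{\beta_n}\Big)\Big].
\end{equation}
\end{itemize}
Taking $y=u$ in the definition of $\mathcal F_f$ shows that $\gamma_n\ge0$.

The hypotheses of (WC) imply (A3). Indeed, it is assumed in \cite{BMRT} that each
$g(y,\cdot)$ is subdifferentiable at $y$, and that $\R_+(\K-\Sf)$ is a closed
subspace, so that the subdifferential sum rule holds for $g(u,\cdot)$ and the
indicator function of $\Sf$. Since $u\in\Sol$ minimizes $g(u,\cdot)$ over $\Sf$,
this rule supplies $p$. The geometric condition of \cite{BMRT} is \eqref{fitz} for
all $u\in\Sf$ and $p\in N_{\Sf}(u)$.

\section{The main results}\label{s:main}

For $u\in\K$, put
\begin{gather*}
a_n(u)=\|x_n-u\|^2,\qquad\delta_n=\|x_n-x_{n-1}\|^2,\qquad
r_n=\|z_{n+1}-y_n\|^2+\|x_{n+1}-z_{n+1}\|^2,\\
E_n(u)=a_n(u)-\alpha_na_{n-1}(u)+\tfrac13\delta_n,\qquad
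D_n=\tfrac1{40}(r_n+\delta_n).
\end{gather*}
We omit $u$ when it is fixed.

\begin{lemma}\label{energy}
\begin{itemize}
\item[(i)] For $u\in\Sf$ and $n\ge1$ we have $E_n\ge\frac12a_n$ and
\begin{equation}\label{key}
E_{n+1}+D_n\le E_n+2\lambda_ng(z_{n+1},u)+2\lambda_n\beta_nf(x_{n+1},u),
\end{equation}
where the last term is nonpositive.
\item[(ii)] Suppose that, along an infinite set of indices $n$, the points
$z_{n+1}$ are bounded and $D_n\to0$. Then, along this set, $\delta_{n+1}\to0$,
$x_{n+1}-z_{n+1}\to0$, $\limsup f(y,x_{n+1})\le0$ for each $y\in\K$, and every weak
cluster point of $\{z_{n+1}\}$ lies in $\Sf$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Recall that $\|v+w\|^2\le\frac1t\|v\|^2+\frac1{1-t}\|w\|^2$ for $0<t<1$. With
$t=\frac25$ this gives $a_{n-1}\le\frac52a_n+\frac53\delta_n$, whence
$E_n\ge\frac12a_n$. With $t=\frac15$, applied to
$x_{n+1}-x_n=\alpha_n(x_n-x_{n-1})+(x_{n+1}-y_n)$, it gives
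\begin{equation}\label{vel}
\delta_{n+1}\le5\alpha_n^2\delta_n+\tfrac54\|x_{n+1}-y_n\|^2
\le\tfrac15\delta_n+\tfrac52r_n.
\end{equation}
Let $R_n$ be the sum of the last two terms of \eqref{key}. Take $y=u$ in both
lines of \eqref{algo}, expand each scalar product by
$2\langle v,w\rangle=\|v+w\|^2-\|v\|^2-\|w\|^2$, and add. The terms
$\|z_{n+1}-u\|^2$ cancel, leaving
\[
a_{n+1}+r_n\le\|y_n-u\|^2+R_n
=a_n+\alpha_n(a_n-a_{n-1})+\alpha_n(1+\alpha_n)\delta_n+R_n.
\]
Add one third of \eqref{vel}, and use $\alpha_n\le\alpha_{n+1}$ and
$\alpha_n(1+\alpha_n)\le\frac6{25}$:
\[
E_{n+1}+\tfrac16r_n+\big(\tfrac13-\tfrac6{25}-\tfrac1{15}\big)\delta_n\le E_n+R_n.
\]
The coefficient of $\delta_n$ is $\frac2{75}>\frac1{40}$, so \eqref{key} holds.
Finally, $f(x_{n+1},u)\le-f(u,x_{n+1})\le0$.

(ii) The first two limits follow from \eqref{vel} and the definition of $D_n$. By
monotonicity, \eqref{algo} and (A2),
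\[
f(y,x_{n+1})\le-f(x_{n+1},y)
\le\frac{\|x_{n+1}-z_{n+1}\|\,\|y-x_{n+1}\|}{\lambda_n\beta_n}\to0.
\]
A weak cluster point $w$ of $\{z_{n+1}\}$ is also one of $\{x_{n+1}\}$. Hence
$w\in\K$ and $f(y,w)\le0$ for all $y\in\K$, and $w\in\Sf$ by Lemma~\ref{minty}.
\end{proof}

\subsection{Weak convergence analysis}\label{s:weak}

This subsection repairs (WC) and plays no part in the proof of (SC).

\begin{corollary}\label{cor}
Assume \textup{(A3)}. Let $u\in\Sol$ and $h_n=\max\{0,-g(z_{n+1},u)\}$. Then
$\sum_nD_n$ and $\sum_n\lambda_nh_n$ are finite, and $\{a_n(u)\}$ converges.
Moreover, with $\bar\alpha=\lim_n\alpha_n$,
\begin{equation}\label{equiv}
E_n(v)=(1-\bar\alpha)\,a_n(v)+o(1),\quad\forall v\in\K.
\end{equation}
\end{corollary}

\begin{proof}
Take $p$ from (A3), so that $g(z_{n+1},u)\le\langle p,z_{n+1}-u\rangle$ by
monotonicity. Let $R_n$ be as above, and put
$e_n=\gamma_n+80\lambda_n^2\|p\|^2$, which is nonnegative and summable. Since
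$f(x_{n+1},u)\le0$, Young's inequality gives
\[
R_n\le\lambda_n\beta_n\Big[\Big\langle\frac{2p}{\beta_n},x_{n+1}-u\Big\rangle
+f(x_{n+1},u)\Big]+2\lambda_n\langle p,z_{n+1}-x_{n+1}\rangle
\le e_n+\tfrac12D_n.
\]
The same upper bound holds for $R_n+2\lambda_nh_n$, because this quantity equals
$2\lambda_n\beta_nf(x_{n+1},u)\le0$ whenever $h_n>0$. Thus \eqref{key} yields
\[
E_{n+1}(u)+\tfrac12D_n+2\lambda_nh_n\le E_n(u)+e_n.
\]
The sequence $E_n(u)+\sum_{k\ge n}e_k$ is therefore nonnegative and nonincreasing,
so $E_n(u)$ converges and both series are finite. In particular $\{x_n\}$ is
bounded and $\delta_n\to0$, whence $a_n(v)-a_{n-1}(v)\to0$. This gives
\eqref{equiv}, and with it the convergence of $a_n(u)$.
\end{proof}

Part (i) below follows the ergodic method of \cite{Pas,ACP,BC}. Part (ii) adapts
the argument of Bruck \cite{Bru} and of Br\'ezis and Lions \cite{BL} for
demipositive operators. It applies in particular to
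$g(x,y)=\varphi(y)-\varphi(x)$. It needs neither the inf-compactness nor the growth
restriction on $\{\beta_n\}$ used for a related scheme in \cite[Theorem 3]{CNP}.

\begin{theorem}\label{weak}
Assume \textup{(A1)--(A3)}, and put $\Lambda_N=\sum_{n=1}^N\lambda_n$.
\begin{itemize}
\item[(i)] The averages $\bar x_N=\Lambda_N^{-1}\sum_{n=1}^N\lambda_nx_{n+1}$
converge weakly to a point of $\Sol$.
\item[(ii)] If $g$ is $3$-monotone, then $\{x_n\}$ converges weakly to a point of
$\Sol$.
\end{itemize}
\end{theorem}

\begin{proof}
By Corollary~\ref{cor} and Lemma~\ref{opial}, we need only show that the relevant
weak cluster points belong to $\Sol$. The corollary also shows that
Lemma~\ref{energy}(ii) applies to the whole sequence. In particular
$z_{n+1}-x_n\to0$, and the weak cluster points of $\{x_n\}$ lie in $\Sf$. From
\eqref{key} and the monotonicity of $g$,
\begin{equation}\label{tele}
2\lambda_ng(v,z_{n+1})\le E_n(v)-E_{n+1}(v),\quad\forall v\in\Sf.
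\end{equation}

(i) Let $\bar z_N$ be the corresponding average of the points $z_{n+1}$, so that
$\bar z_N-\bar x_N\to0$. Convexity, Lemma~\ref{energy}(ii) and \eqref{tele} give
\[
\limsup_Nf(y,\bar x_N)\le0\quad(y\in\K),\qquad
g(v,\bar z_N)\le\frac{E_1(v)}{2\Lambda_N}\to0\quad(v\in\Sf).
\]
So a weak cluster point $w$ of $\{\bar x_N\}$ satisfies $f(\cdot,w)\le0$ on $\K$
and $g(\cdot,w)\le0$ on $\Sf$. Lemma~\ref{minty}, applied first on $\K$ and then on
$\Sf$, gives $w\in\Sol$.

(ii) Let $x_{n_k}\rightharpoonup w\in\Sf$. Fix $u\in\Sol$, take $h_n$ as in
Corollary~\ref{cor}, and choose positive numbers $\eta_k\to0$ with
$\sum_{n\ge n_k}\lambda_nh_n\le\eta_k^2$. Since $\sum_n\lambda_n=+\infty$, there is
a first index $m_k\ge n_k$ with $h_{m_k}\le\eta_k$, and then
$\sum_{n_k\le n<m_k}\lambda_n\le\eta_k$. After extraction,
$x_{m_k}\rightharpoonup w'\in\Sf$. For $v\in\Sf$, $3$-monotonicity gives
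\[
g(v,z_{m_k+1})\le-g(z_{m_k+1},u)-g(u,v)\le\eta_k.
\]
Hence $g(v,w')\le0$, and $w'\in\Sol$ by Lemma~\ref{minty}.

It remains to see that $w=w'$. As $\{z_n\}$ is bounded, there is $M>0$ with
$g(w,z_{n+1})\ge-M$ for all $n$. Summing \eqref{tele} with $v=w$ gives
$E_{m_k}(w)-E_{n_k}(w)\le2M\eta_k$. By \eqref{equiv},
$\limsup_k[a_{m_k}(w)-a_{n_k}(w)]\le0$. But $\{a_n(w')\}$ converges, so
\[
a_{m_k}(w)-a_{n_k}(w)=a_{m_k}(w')-a_{n_k}(w')
+2\langle x_{m_k}-x_{n_k},w'-w\rangle\to2\|w'-w\|^2.
\]
Therefore $w=w'\in\Sol$.
\end{proof}

\subsection{Strong convergence}\label{s:strong}

Since $\frac{\sqrt3-1}4<\frac15$, the next theorem contains (SC).

\begin{theorem}\label{strong}
Assume \textup{(A1)} and \textup{(A2)}, together with the following:
\begin{itemize}
\item $g$ is $\rho$-strongly monotone;
\item $\lambda_n\to0$.
\end{itemize}
Then $\mathbf{(BEP)}$ has exactly one solution $u$, and $\|x_n-u\|\to0$.
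\end{theorem}

\begin{proof}
Two solutions $u,u'$ satisfy $0\le g(u,u')+g(u',u)\le-\rho\|u-u'\|^2$, so
$\Sol=\{u\}$. Write $E_n=E_n(u)$ and fix $\varepsilon>0$. We claim that, for some
$N$,
\begin{equation}\label{trap}
E_{n+1}\le\max\{\varepsilon,\ E_n-\rho\varepsilon\lambda_n\},\quad\forall n\ge N.
\end{equation}
This suffices. Indeed, since $E_n\ge0$ and $\sum_n\lambda_n=+\infty$,
inequality \eqref{trap} forces $E_n\le\varepsilon$ for some $n\ge N$, and then for
every later $n$. As $\varepsilon$ is arbitrary, $\|x_n-u\|^2\le2E_n\to0$.

Suppose the claim is false. Then $E_{n+1}>\varepsilon$ and
$E_n-E_{n+1}<\rho\varepsilon\lambda_n$ for all $n$ in an infinite set $I$. By
\eqref{key} and strong monotonicity,
\begin{equation}\label{bad}
\frac{D_n}{\lambda_n}+2\rho\|z_{n+1}-u\|^2+2g(u,z_{n+1})<\rho\varepsilon,
\quad\forall n\in I.
\end{equation}
All limits below are taken along $I$. Since $g(u,\cdot)$ has a continuous affine
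minorant, \eqref{bad} shows that $z_{n+1}$ and $D_n/\lambda_n$ are bounded on $I$.
In particular $D_n\to0$. Shrinking $I$, we may suppose that
$z_{n+1}\rightharpoonup w$. By Lemma~\ref{energy}(ii), $w\in\Sf$, so
\[
\liminf g(u,z_{n+1})\ge g(u,w)\ge0.
\]
Now \eqref{bad} gives $\limsup\|z_{n+1}-u\|^2\le\varepsilon/2$. On the other hand,
again by Lemma~\ref{energy}(ii),
\[
\varepsilon<E_{n+1}\le\|x_{n+1}-u\|^2+\tfrac13\delta_{n+1}
=\|z_{n+1}-u\|^2+o(1).
\]
This contradiction proves \eqref{trap}.
\end{proof}

\begin{remark}
The proof of (SC) in \cite{BMRT} appeals to Corollary 3.2(ii) of that paper. That
corollary assumes $\sum_n\lambda_n^2<+\infty$ and the geometric condition, neither
of which is a hypothesis of (SC). The argument above also closes this gap.
\end{remark}

\begin{remark}
In Theorem~\ref{strong}, the standing assumption $\Sol\ne\emptyset$ follows from
$\Sf\ne\emptyset$. Let $T$ be the resolvent, with parameter $1$, of the restriction
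of $g$ to $\Sf\times\Sf$. Adding the inequalities that define $Tx$ and $Tx'$,
tested at $Tx'$ and $Tx$ respectively, gives
$(1+\rho)\|Tx-Tx'\|^2\le\langle x-x',Tx-Tx'\rangle$. So $T$ is a contraction, and
its fixed point solves $\mathbf{(BEP)}$.
\end{remark}

\section{A counterexample}\label{s:ex}

Rotation through a right angle is the classical obstruction to convergence of the
proximal method with square-summable steps; see \cite{BL,PS}. We check that it
meets every hypothesis of (WC). Identify $\HH=\K=\R^2$ with $\mathbb C$, and take
\[
f=0,\qquad g(x,y)=\langle\mathrm ix,y-x\rangle,\qquad
\alpha_n=0,\quad\lambda_n=\frac1n,\quad\beta_n=n,\qquad x_0=x_1=1.
\]
The bifunction $g$ is continuous and affine in $y$, and $g(x,y)+g(y,x)=0$. We have
$\Sf=\R^2$, $\R_+(\K-\Sf)=\R^2$ and $\Sol=\{0\}$. Every normal cone to $\Sf$ is
$\{0\}$, so all terms of \eqref{fitz} vanish. Finally,
$\{\lambda_n\}\in\ell^2\setminus\ell^1$ and $\lambda_n\beta_n=1$.

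Here \eqref{algo} reads $x_{n+1}=z_{n+1}=x_n/(1+\mathrm i/n)$. Consequently
\[
\|x_{n+1}\|^2=\prod_{k=1}^n\Big(1+\frac1{k^2}\Big)^{-1}\ge e^{-\pi^2/6}>0,
\]
and no subsequence converges to the only solution. Thus (WC) is false, and the
additional assumption in Theorem~\ref{weak}(ii) cannot simply be omitted.

The example also refutes \cite[Theorem 3.5]{BMRT}, which asserts strong convergence
under the hypotheses of (WC) and the condition $(S_+)$. That condition asks certain
weakly convergent sequences to converge in norm, so it is automatic in $\R^2$.
Since the example has no inertia, it likewise refutes the nonergodic assertion of
\cite[Theorem 1]{MRT}.

\appendix
\section{Auxiliary result}

\begin{lemma}[Opial \cite{Opi}, Passty \cite{Pas}]\label{opial}
Let $C\subseteq\HH$ be nonempty, and suppose that $\|x_n-u\|$ converges for each
$u\in C$. Let $\{\xi_N\}$ be either $\{x_N\}$ or the sequence of averages
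$\{\bar x_N\}$, formed with positive weights of infinite sum. If all weak cluster
points of $\{\xi_N\}$ belong to $C$, then $\{\xi_N\}$ has a weak limit in $C$.
\end{lemma}

\begin{proof}
The sequence $\{\xi_N\}$ is bounded. Let $w,w'$ be two of its weak cluster points.
Expanding $\|x_n-w\|^2-\|x_n-w'\|^2$ shows that $\langle x_n,w-w'\rangle$
converges, and hence so does $\langle\xi_N,w-w'\rangle$. Its limit equals both
$\langle w,w-w'\rangle$ and $\langle w',w-w'\rangle$, so $w=w'$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BMRT} A. Balhag, Z. Mazgouri, H. Riahi, M. Th\'era, An inertial proximal
splitting algorithm for hierarchical bilevel equilibria in Hilbert spaces,
arXiv:2502.20999 (2025).

\bibitem{Mou} A. Moudafi, Proximal methods for a class of bilevel monotone
equilibrium problems, \emph{J. Global Optim.} 47 (2010), 287--292.

\bibitem{CR} Z. Chbani, H. Riahi, Weak and strong convergence of prox-penalization
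and splitting algorithms for bilevel equilibrium problems, \emph{Numer. Algebra
Control Optim.} 3 (2013), 353--366.

\bibitem{Pas} G. B. Passty, Ergodic convergence to a zero of the sum of monotone
operators in Hilbert space, \emph{J. Math. Anal. Appl.} 72 (1979), 383--390.

\bibitem{ACP} H. Attouch, M.-O. Czarnecki, J. Peypouquet, Prox-penalization and
splitting methods for constrained variational problems, \emph{SIAM J. Optim.} 21
(2011), 149--173.

\bibitem{AA} F. Alvarez, H. Attouch, An inertial proximal method for maximal
monotone operators via discretization of a nonlinear oscillator with damping,
\emph{Set-Valued Anal.} 9 (2001), 3--11.

\bibitem{Mai} P.-E. Maing\'e, Strong convergence of projected subgradient methods
for nonsmooth and nonstrictly convex minimization, \emph{Set-Valued Anal.} 16
(2008), 899--912.

\bibitem{BC} R. I. Bo\c{t}, E. R. Csetnek, Penalty schemes with inertial effects
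for monotone inclusion problems, arXiv:1512.04428 (2015).

\bibitem{MRT} Z. Mazgouri, H. Riahi, M. Th\'era, Weak and strong convergence of a
relaxed inertial proximal splitting algorithm for solving hierarchical equilibrium
problems, arXiv:2509.23817 (2025).

\bibitem{SY} S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly
monotone operators in Banach spaces, \emph{Nonlinear Anal.} 75 (2012), 742--750.

\bibitem{HY} S. He, C. Yang, Solving the variational inequality problem defined on
intersection of finite level sets, \emph{Abstr. Appl. Anal.} (2013), Art.\ 942315.

\bibitem{BO} E. Blum, W. Oettli, From optimization and variational inequalities to
equilibrium problems, \emph{Math. Student} 63 (1994), 123--145.

\bibitem{CH} P. L. Combettes, S. A. Hirstoaga, Equilibrium programming in Hilbert
spaces, \emph{J. Nonlinear Convex Anal.} 6 (2005), 117--136.

\bibitem{Bru} R. E. Bruck, Asymptotic convergence of nonlinear contraction
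semigroups in Hilbert space, \emph{J. Funct. Anal.} 18 (1975), 15--26.

\bibitem{BL} H. Br\'ezis, P.-L. Lions, Produits infinis de r\'esolvantes,
\emph{Israel J. Math.} 29 (1978), 329--345.

\bibitem{CNP} M.-O. Czarnecki, N. Noun, J. Peypouquet, Splitting forward-backward
penalty scheme for constrained variational problems, \emph{J. Convex Anal.} 23
(2016), 531--565; arXiv:1408.0974.

\bibitem{PS} J. Peypouquet, S. Sorin, Evolution equations for maximal monotone
operators: asymptotic analysis in continuous and discrete time, arXiv:0905.1270
(2009).

\bibitem{Opi} Z. Opial, Weak convergence of the sequence of successive
approximations for nonexpansive mappings, \emph{Bull. Amer. Math. Soc.} 73 (1967),
591--597.

\end{thebibliography}
\end{document}
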